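\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{center}
\large\textbf{A Short Proof of the Error Bound for Clustering Functional Data Sets by Law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Galves, Najman, Svarc and Vargas cluster sets of functional data by averaging Kolmogorov--Smirnov distances over random projections. Their main theorem is a dimension-free exponential bound on the error of this average. We give a short proof that uses only the reflection of lattice paths and the inequalities of Jensen, Markov and Hoeffding. No inequality of Dvoretzky--Kiefer--Wolfowitz type is assumed. The resulting bound is smaller than the original one and holds without moment or continuity conditions. The consistency of the clustering procedure follows in the same generality.
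\end{abstract}
\textit{Keywords:} Random projections, Kolmogorov--Smirnov distance, Reflection principle.

\section{Introduction}

To decide which of several functional data sets share a law, one needs a distance between laws that can be estimated in infinite dimension. Building on the projection tests of Cuesta-Albertos, Fraiman and Ransford \cite{CFRa}, Galves et al.\ \cite{GNSV} use the mean Kolmogorov distance $D$ between random one-dimensional projections. They estimate it by a statistic $\hat D_{N,M}$ computed from $N$ curves per data set and $M$ directions. Their main result, Theorem 2 in \cite{GNSV}, states that for $\gamma\in[0,1]$
\begin{equation}\label{eq:original}
\PP\big(|\hat D_{N,M}-D|\ge\gamma\big)\le 2e^{-M\gamma^2/2}+2e^{-M\gamma^2/32}+2Ce^{-N\gamma^2/16},
\end{equation}
provided that the laws have continuous projections and satisfy the Carleman moment condition. The constant $C$ comes from the two-sample Dvoretzky--Kiefer--Wolfowitz (DKW) inequality of Wei and Dudley \cite{WD}. It may be taken equal to $e$, and lowered to $2$ for large $N$. Najman and Svarc \cite{NS} apply \eqref{eq:original} to two-sample testing. The proof in \cite{GNSV} is the only one we know.

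There are two difficulties in \eqref{eq:original}. The sampling error in each direction is a supremum over the real line, and the $M$ errors are dependent, since they come from the same curves. We deal with both through the convex function $x\mapsto e^{Nx^2/3}$. A count of lattice paths shows that this function of the error in one direction has expectation at most $3$. By convexity the same is true of any average of such errors, whatever their dependence. This gives \eqref{eq:original} for arbitrary laws, with $C=3/2$ and without the first term. It also replaces an unjustified step of the original proof, described in Remark \ref{rem:compare}.

The tools are classical. The path count is due to Gnedenko and Korolyuk \cite{GK}, and exponential bounds were derived from it in Wei and Dudley \cite{WD} and Greene and Wellner \cite{GW}. Comparing a sample with an independent copy through a convex function is a standard symmetrization, used for instance in Panchenko \cite{Pan}. Nadjahi et al.\ \cite{Nad} split the error of a projection average into a sampling part and a Monte Carlo part, and showed that one-dimensional bounds on the expected error pass to the average. We apply that idea to an exponential moment. Our contribution is to combine these tools into an elementary proof that reaches the constants in \eqref{eq:original}.

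Sections \ref{sec:proc} and \ref{sec:def} recall the setting, and Section \ref{sec:bound} contains the whole proof of \eqref{eq:original}. The last two sections give consequences for the selection of a partition.

\section{Clustering procedure}\label{sec:proc}

Let $\mathcal U$ be a finite set. Each $u\in\mathcal U$ labels a data set with law $Q^u$, and $P^*$ denotes the partition of $\mathcal U$ into classes of equal law. Given a dissimilarity $d$ on $\mathcal U$, the \textit{complete linkage} of two clusters is the largest value of $d(u,v)$ with $u$ in one and $v$ in the other. Starting from singletons, one merges two clusters of smallest linkage, and repeats as long as that linkage is at most a threshold $\tau$. In other words, the dendrogram is cut at height $\tau$.

The output is $P^*$ whenever
\begin{equation}\label{eq:sep}
d(u,v)\le\tau\iff Q^u=Q^v\qquad\text{for all }u\ne v.
\end{equation}
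Indeed, under \eqref{eq:sep} no merge joins two different laws, and the procedure cannot stop while two clusters lie in the same class.

\section{Preliminary definitions}\label{sec:def}

Let $F=L^2([0,T])$. For $u\in\mathcal U$, let $Q^u$ be any Borel probability measure on $F$, and let the data set $u$ consist of independent curves $Y^u_1,\dots,Y^u_N$ with law $Q^u$. The distribution function of the projection on $h\in F$ and its empirical version are
\[
f^{u,h}(t)=Q^u\{y:\langle y,h\rangle\le t\},\qquad
\hat f^{u,h}_N(t)=\frac1N\sum_{n=1}^N 1_{\{\langle Y^u_n,h\rangle\le t\}}.
\]
Write
\[
D^{u,v}(h)=\|f^{u,h}-f^{v,h}\|_\infty,\qquad
D^{u,v}_N(h)=\|\hat f^{u,h}_N-\hat f^{v,h}_N\|_\infty .
\]
By right-continuity, all suprema in this paper can be taken over the rationals, so they are measurable.

Let $B_1,\dots,B_M$ be independent directions with a common law $W$ on $F$, drawn independently of the data. The distance and its estimator are
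\[
D(u,v)=\int D^{u,v}(h)\,dW(h),\qquad
\hat D_{N,M}(u,v)=\frac1M\sum_{m=1}^M D^{u,v}_N(B_m).
\]
In \cite{GNSV} the directions are Brownian bridges. Here $W$ is arbitrary unless stated otherwise.

\section{Bounds on the error rates}\label{sec:bound}

Put $\varphi(x)=e^{Nx^2/3}$, which is convex and increasing on $[0,\infty)$. We first treat a single direction.

\begin{lemma}\label{lem:one}
Let $\hat f$ be the empirical distribution function of $N\ge1$ independent real random variables with a common distribution function $f$. Then
\[
\EE\,\varphi\big(\|\hat f-f\|_\infty\big)\le3.
\]
\end{lemma}

\begin{proof}
Call the sample $X$. Let $\hat g$ be the empirical distribution function of an independent copy of $X$, and set $K=N\|\hat f-\hat g\|_\infty\in\{0,\dots,N\}$. Since $\hat f(t)-f(t)=\EE[\hat f(t)-\hat g(t)\mid X]$ for each $t$, we have $\|\hat f-f\|_\infty\le\EE[K/N\mid X]$. By Jensen's inequality it suffices to show that $\EE\varphi(K/N)\le3$.

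Sort the $2N$ observations, breaking ties uniformly at random. Take a step $+1$ for each observation from $X$ and a step $-1$ for each observation from the copy. By exchangeability, the resulting path is uniform among the $\binom{2N}{N}$ paths of length $2N$ from $0$ to $0$. Every value $N(\hat f(t)-\hat g(t))$ is a height of this path. So, for an integer $1\le k\le N$, the event $K\ge k$ forces a visit to $k$ or $-k$. Reflection after the first visit to $k$ maps the paths that visit $k$ injectively into the $\binom{2N}{N+k}$ paths from $0$ to $2k$, and the case of $-k$ is symmetric. With $x_j=(2j-1)/(2N+1)$, this gives
\begin{equation}\label{eq:reflect}
\PP(K\ge k)\le2\,\frac{\binom{2N}{N+k}}{\binom{2N}{N}}
=2\prod_{j=1}^k\frac{N+1-j}{N+j}
=2\prod_{j=1}^k\frac{1-x_j}{1+x_j}
\le2e^{-2k^2/(2N+1)},
\end{equation}
because $\log\frac{1+x}{1-x}\ge2x$ on $[0,1)$ and $\sum_{j\le k}(2j-1)=k^2$. The final bound extends to every real $k>0$ by rounding up.

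For $z>1$, take $k=\sqrt{3N\log z}$. As $2N+1\le3N$, we obtain $\PP(\varphi(K/N)\ge z)\le2z^{-2}$. Hence
\[
\EE\varphi(K/N)\le1+\int_1^\infty2z^{-2}\,dz=3.\qedhere
\]
\end{proof}

We also use the inequality of Hoeffding \cite{Hoe}: the average of $M$ independent $[0,1]$-valued random variables differs from its expectation by $s$ or more with probability at most $2e^{-2Ms^2}$.

\begin{theorem}\label{th:main}
For all laws $Q^u$, $Q^v$ and $W$, all $N,M\ge1$ and all $s,t\ge0$,
\begin{equation}\label{eq:general}
\PP\big(|\hat D_{N,M}(u,v)-D(u,v)|\ge s+t\big)\le2e^{-2Ms^2}+3e^{-Nt^2/12}.
\end{equation}
In particular, for every $\gamma\ge0$,
\begin{equation}\label{eq:main}
\PP\big(|\hat D_{N,M}(u,v)-D(u,v)|\ge\gamma\big)\le2e^{-M\gamma^2/32}+3e^{-N\gamma^2/16},
\end{equation}
so \eqref{eq:original} holds for every $C\ge3/2$.
\end{theorem}

\begin{proof}
Consider the average of the $2M$ sampling errors,
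\[
\bar\Delta=\frac1{2M}\sum_{m=1}^M\sum_{w=u,v}\|\hat f^{w,B_m}_N-f^{w,B_m}\|_\infty .
\]
The triangle inequality gives
\begin{equation}\label{eq:split}
|\hat D_{N,M}(u,v)-D(u,v)|\le\Big|\frac1M\sum_{m=1}^MD^{u,v}(B_m)-D(u,v)\Big|+2\bar\Delta .
\end{equation}
By Hoeffding's inequality, the first term on the right is at least $s$ with probability at most $2e^{-2Ms^2}$.

Given $B_m$, the projections of data set $w$ are independent with distribution function $f^{w,B_m}$. Thus Lemma \ref{lem:one} applies to each of the $2M$ errors, and the convexity of $\varphi$ yields
\begin{equation}\label{eq:convex}
\EE\varphi(\bar\Delta)\le\frac1{2M}\sum_{m=1}^M\sum_{w=u,v}\EE\,\varphi\big(\|\hat f^{w,B_m}_N-f^{w,B_m}\|_\infty\big)\le3.
\end{equation}
By Markov's inequality, $\PP(2\bar\Delta\ge t)\le3/\varphi(t/2)=3e^{-Nt^2/12}$, which proves \eqref{eq:general}. For \eqref{eq:main}, take $s=\gamma/8$ and $t=7\gamma/8$, and note that $49/768>1/16$.
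\end{proof}

\begin{remark}\label{rem:compare}
The proof in \cite{GNSV} divides each of the two tails into three events. Two are bounded by Hoeffding's inequality. The third is handled with a theorem of \cite{CFRa} on the null distribution of the projected statistic, the inequality of \cite{WD}, and the identity
\[
\PP\big(\EE_B[\Delta(B)]\ge\gamma/4\big)=\PP\big(\Delta(B)\ge\gamma/4\big).
\]
Here $\Delta(h)$ is the sum of the two sampling errors in direction $h$, and $\EE_B$ integrates over the direction alone. The identity is inferred from the fact that the law of $\Delta(h)$ is the same for all $h\ne0$. However, an average of identically distributed variables need not have their common law. Inequality \eqref{eq:convex} takes the place of this step. It applies directly to the finite average, so the second use of Hoeffding's inequality disappears as well.
\end{remark}

\begin{remark}
Sharper constants can be had by quoting a deeper result. Massart \cite{Mas} proved that $\PP(\|\hat f-f\|_\infty>x)\le2e^{-2Nx^2}$ for $x>0$; shorter proofs are given in Reeve \cite{Ree} and Le Boudec \cite{LeB}. Integrating this tail gives Lemma \ref{lem:one} with $\varphi(x)=e^{Nx^2}$. The proof of Theorem \ref{th:main} with $s=t=\gamma/2$ then yields the bound $2e^{-M\gamma^2/2}+3e^{-N\gamma^2/16}$. We make no use of this refinement.
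\end{remark}

\section{Consistency of the selected partition}\label{sec:cons}

We now deduce the consistency result of Galves et al.\ \cite[Theorem 3]{GNSV}. They show that $D$ separates laws by a theorem of Cuesta-Albertos, Fraiman and Ransford \cite{CFRb}, which requires the Carleman condition. Since $D$ integrates over the directions, the usual Cram\'er--Wold argument is enough.

We recall two standard facts about separable Hilbert spaces from Da Prato \cite[Chapter 1]{DaP}. A Borel probability measure $Q$ is determined by its characteristic functional $h\mapsto\int e^{i\langle y,h\rangle}dQ(y)$. A Gaussian measure with injective covariance has \textit{full support}, meaning that it gives positive mass to every open ball. The latter applies to the Brownian bridge, whose covariance has eigenvalues $T^2/(\pi j)^2$, $j\ge1$, on the sine basis.

\begin{proposition}\label{prop:sep}
If $W$ has full support and $D(u,v)=0$, then $Q^u=Q^v$.
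\end{proposition}

\begin{proof}
We have $f^{u,h}=f^{v,h}$ for $W$-almost every $h$, and hence for a dense set of $h$. The two characteristic functionals agree on this set. They are continuous by dominated convergence, so they agree on $F$.
\end{proof}

Let $\hat P_N$ be the output of the procedure of Section \ref{sec:proc} for the dissimilarity $\hat D_{N,M_N}$ and a threshold $\tau_N\ge0$, which may depend on the data.

\begin{theorem}\label{th:cons}
Suppose that $W$ has full support, $M_N\to\infty$, $\tau_N\to0$ in probability, and
\begin{equation}\label{eq:level}
\PP\big(\hat D_{N,M_N}(u,v)>\tau_N\big)\to0\qquad\text{whenever }Q^u=Q^v.
\end{equation}
Then $\PP(\hat P_N\ne P^*)\to0$. Moreover, \eqref{eq:level} holds if $\sqrt N\tau_N\to\infty$ in probability.
\end{theorem}

\begin{proof}
If $Q^u\ne Q^v$, then $\beta=D(u,v)/2$ is positive by Proposition \ref{prop:sep}, and Theorem \ref{th:main} gives
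\[
\PP\big(\hat D_{N,M_N}(u,v)\le\tau_N\big)\le\PP(\tau_N\ge\beta)+\PP\big(|\hat D_{N,M_N}(u,v)-D(u,v)|\ge\beta\big)\to0.
\]
There are finitely many pairs, so this and \eqref{eq:level} show that \eqref{eq:sep} holds with probability tending to one.

If $Q^u=Q^v$, then \eqref{eq:split} reads $\hat D_{N,M_N}(u,v)\le2\bar\Delta$. The probability in \eqref{eq:level} is therefore at most $\PP(\sqrt N\tau_N<x)+3e^{-x^2/12}$ for each $x>0$. Letting $N\to\infty$ and then $x\to\infty$ proves the last claim.
\end{proof}

Theorem \ref{th:cons} covers both thresholds of \cite{GNSV}. There the levels satisfy $\alpha_N\to0$ and $\log(2/\alpha_N)=o(\min\{N,M_N\})$, which forces $M_N\to\infty$. The first threshold is the level-$\alpha_N$ critical value given by \eqref{eq:original}. It satisfies \eqref{eq:level} by construction, and its square is $O(\log(2/\alpha_N)/\min\{N,M_N\})$, so it tends to zero. The second is
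\[
\inf_{0<\delta<\alpha_N}\left\{\sqrt{\frac{2V^*\log(2/\delta)}{M_N}}+\sqrt{\frac{\log(C/(\alpha_N-\delta))}{N}}+\frac{7\log(2/\delta)}{3(M_N-1)}\right\},
\]
where $V^*\in[0,1]$ is the largest, over all pairs, of the sample variances of $(D_N^{u,v}(B_m))_m$. The choice $\delta=\alpha_N/2$ shows that it tends to zero. It is at least $\sqrt{\log(C/\alpha_N)/N}$, so it satisfies \eqref{eq:level}.

\section{A null bound for threshold selection}

Galves et al.\ \cite[Theorem 4]{GNSV} also state a supplementary bound for equal laws, of empirical Bernstein type, whose proof uses the step discussed in Remark \ref{rem:compare}. We do not prove that statement. Convexity gives the following substitute, which has the constant $9$ in place of $C$ but needs no Bernstein correction terms. The argument is that of Lemma 1 in Panchenko \cite{Pan}.

\begin{proposition}
If the data sets $u$ and $v$ are independent and $Q^u=Q^v$, then for all $N,M\ge1$ and $\gamma\ge0$,
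\[
\PP\big(\hat D_{N,M}(u,v)\ge\gamma\big)\le9e^{-N\gamma^2}.
\]
\end{proposition}

\begin{proof}
We may assume $\gamma\le1$. Put $a=2N^2/(2N+1)\ge N-1/2$. Applying \eqref{eq:reflect} conditionally on $B_m$ gives $\PP(aD^{u,v}_N(B_m)^2\ge x)\le2e^{-x}$ for all real $x$. The function $\psi(y)=\max\{ay^2-a\gamma^2+1,0\}$ is convex, and is at least $1$ for $y\ge\gamma$. Hence
\[
\PP\big(\hat D_{N,M}(u,v)\ge\gamma\big)\le\EE\,\psi\big(D_N^{u,v}(B_1)\big)\le\int_{a\gamma^2-1}^\infty2e^{-x}\,dx\le2e^{3/2}e^{-N\gamma^2},
\]
and $2e^{3/2}<9$.
\end{proof}

Thus the explicit threshold $\sqrt{\log(9/\alpha)/N}$ gives a test of level $\alpha$ for any number of directions.

\end{document}
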